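# The price of a finite horizon in Schrödinger potential estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to fit the terminal law of a Schrödinger bridge that starts from standard Gaussian noise in $\mathbb R^d$ and has an Ornstein–Uhlenbeck reference process with rate $b$ and horizon $T$. The target is centered and sub-Gaussian, and the loss is the squared Hellinger distance. The class of log-potentials, enlarged by additive constants, has pseudo-dimension at most $D$. For isotropic reference noise, $D\ge18$ and $n\ge D^2$, we prove that the worst-case minimax risk over such classes is of order
$$1\wedge\frac Dn\Big(\log n+\log(1+d\sigma^4)\Big),\qquad \sigma\propto\frac1{\sinh(bT)}.$$
The second logarithm is absent at $T=\infty$. With the other parameters fixed, it is bounded in $d$ exactly when $bT\ge\frac14\log d-\mathcal O(1)$. Empirical risk minimization can do exponentially worse. For the standard reference process and each $n\ll\exp(cde^{-4bT})$, we construct a well-specified finite subset of a two-dimensional affine space of log-potentials on which its output is nearly singular to the target.

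## 1 Introduction

The Schrödinger bridge problem asks for the process closest to a reference diffusion among those with prescribed initial and terminal laws. Its solution is determined by a single function, the log-potential $\psi$. If the initial density is the standard Gaussian density $\gamma$ and the reference process has transition density $\mathsf q(y\mid x)$ over $[0,T]$, then the terminal density is
$$\rho_T^\psi(y)=\int\frac{\mathsf q(y\mid x)e^{\psi(y)}}{h_\psi(x)}\gamma(x)\,dx,\qquad h_\psi(x)=\int\mathsf q(y\mid x)e^{\psi(y)}dy.\tag{1}$$
In generative modelling, one observes i.i.d. $Y_1,\dots,Y_n\sim\rho_T^*$ and searches a class $\Psi$ for a log-potential whose terminal density is close to $\rho_T^*$.

Puchkin et al. [2025] analyzed the empirical risk minimizer
$$\widehat\psi\in\operatorname*{argmin}_{\psi\in\Psi}\Big\{-\frac1n\sum_{i=1}^n\log\rho_T^\psi(Y_i)\Big\}\tag{2}$$
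for an Ornstein–Uhlenbeck reference process with rate $b$. They proved a Kullback–Leibler (KL) oracle inequality for bounded sub-Gaussian target densities. It requires $bT\ge5+\log d$, an envelope for $\Psi$, and a Lipschitz parametrization by a bounded set. Its remainder is quadratic in $d$.

The limit $T=\infty$ suggests that much more could be true. There $\rho_T^\psi$ is proportional to $e^\psi$ times a fixed density. A class of pseudo-dimension $D$ can then be learned at the squared Hellinger rate $D\log(en/D)/n$, with no other parameter involved [Baraud and Birgé, 2018]. We determine how much of this survives at a finite horizon.

**Contribution.** Let the target be centered and sub-Gaussian with variance proxy $\mathtt v^2$, let $\Sigma$ be the diffusion matrix of the reference process, and set
$$\sigma=\frac{b\,\mathtt v\,\|\Sigma^{-1}\|}{\sinh(bT)},\qquad\Gamma=d\sigma^4.\tag{3}$$

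- For isotropic $\Sigma$, $D\ge18$ and $n\ge D^2$, there is a class of pseudo-dimension at most $D$ on which every estimator has squared Hellinger risk at least of order $1\wedge D\log(n(1+\Gamma))/n$ (Theorem 1).
- This rate is attainable for every class of pseudo-dimension at most $D$, every $\Sigma$ and every $T>0$, also under misspecification (Theorem 2). No envelope or parameter bound is needed.
- For the standard reference process, the estimator (2) can fail on well-specified classes of pseudo-dimension at most three whenever $n\ll\exp(cde^{-4bT})$ (Theorem 3).

**Paper structure.** Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, and Section 5 explains the main ideas. Complete proofs are in the appendices.

## 2 Related work

**Estimation of Schrödinger potentials.** Besides Puchkin et al. [2025], upper bounds for empirical risk minimizers were obtained by Korotin et al. [2024], Puchkin et al. [2026] and Belomestny et al. [2026]. Patarusau et al. [2026] treat neural networks with bounded weights in a low-dimensional data model. They need $bT$ to be large, and their bound is polynomial in the ambient dimension. Belomestny [2026] proves a two-point minimax lower bound of order $n^{-1/2}$ for the potential itself in a bounded-interaction model. We know of no earlier lower bound that captures the joint effect of dimension and horizon on fitting the terminal law.

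**Density estimation under combinatorial assumptions.** Hellinger bounds are known when the densities form a VC-subgraph class [Baraud and Birgé, 2018], and when the level sets of their ratios form a VC class [Compton and Li, 2026]. Theorem 1 shows that the map (1) does not turn a bound on the pseudo-dimension of $\Psi$ into a bound on either quantity. Our estimator uses the minimum distance idea of Yatracos [1985], with relative deviations as in Compton and Li [2026]. Each candidate is tested only on its own comparison sets, as in Mahalanabis and Štefankovič [2008].

**Structure of entropic couplings.** The use of Prékopa's theorem to control the curvature of potentials appears in Fathi et al. [2020]. Chiarini et al. [2024] derive stability of couplings from semiconcavity. We use the same pointwise curvature bounds, but reaching $d\sigma^4$ rather than $d\sigma^2$ requires an averaged estimate. Our truncation argument is a scaling iteration with an inequality constraint, of the kind studied by Chizat et al. [2018].

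**Failure of empirical risk minimization.** Daniely and Shalev-Shwartz [2014] showed that empirical risk minimizers can be suboptimal for linear multiclass predictors. Placing many hypotheses in convex position, as we do in Theorem 3, is a device from that literature.

## 3 Preliminaries and notations

**Ornstein–Uhlenbeck process.** The reference process solves $dX_t^0=b(m-X_t^0)dt+\Sigma^{1/2}dW_t$, where $b>0$, $m\in\mathbb R^d$ and $\Sigma\succ0$. Thus $\mathsf q(\cdot\mid x)$ is Gaussian with mean $m+e^{-bT}(x-m)$ and covariance $(1-e^{-2bT})\Sigma/(2b)$. Up to a factor depending only on $x$, it equals $\mathsf q(y\mid0)e^{\langle x,Ay\rangle}$, where $A=b\Sigma^{-1}/\sinh(bT)$.

**Canonical form.** Substitute $z=Ay$ and $f(z)=\psi(A^{-1}z)+\log\mathsf q(A^{-1}z\mid0)$. The initial point $X$ and the rescaled endpoint $Z$ of the bridge have joint density
$$\pi_f(x,z)=\gamma(x)e^{\langle x,z\rangle+f(z)-\varphi_f(x)},\qquad\varphi_f(x)=\log\int e^{\langle x,z\rangle+f(z)}dz.$$
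The density of $Z$ is
$$p_f(z)=e^{f(z)+\|z\|^2/2-\ell_f(z)},\qquad\ell_f(z)=-\log\int e^{-\varphi_f(x)}\gamma(x-z)\,dx,\tag{4}$$
and its law is denoted by $P_f$. These formulas also make sense when $f$ takes the value $-\infty$, provided that $\varphi_f$ is finite everywhere.

Let $\mathcal S(\mathtt v)$ be the set of densities with $\mathbb Ee^{\langle u,Y\rangle}\le e^{\mathtt v^2\|u\|^2/2}$ for all $u$. The substitution maps $\mathcal S(\mathtt v)$ into $\mathcal S(\sigma)$, and onto it if $\Sigma$ is a multiple of $I_d$. For even densities $p,\mu$ and $K\ge1$,
$$p\le K\mu,\quad\mu\in\mathcal S(s)\quad\Longrightarrow\quad p\in\mathcal S(s\sqrt K).\tag{5}$$
Indeed, $\mathbb E_p\cosh\langle u,Y\rangle\le1+K(e^{s^2\|u\|^2/2}-1)\le e^{Ks^2\|u\|^2/2}$.

**Other notations.** We write $\operatorname{Pdim}(\Psi)$ for the VC dimension of the sets $\{(y,r):\psi(y)+t>r\}$, where $\psi\in\Psi$ and $t\in\mathbb R$. Additive constants are included because they do not change (1). Adding a fixed function to all members of a class preserves $\operatorname{Pdim}$, and so does passing to the canonical form.

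We set $\mathsf H^2(p,\mu)=\frac12\int(\sqrt p-\sqrt\mu)^2$, which is at most $\mathsf{TV}(p,\mu)$. The constants behind $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

## 4 Main results

Throughout, the initial law is $\mathcal N(0,I_d)$ and $0<T<\infty$.

**Assumption 1.** *The target density $\rho_T^*$ belongs to $\mathcal S(\mathtt v)$.*

**Assumption 2.** *Every $\psi\in\Psi$ is a real-valued Borel function with $h_\psi<\infty$ everywhere, and $\operatorname{Pdim}(\Psi)\le D$ for an integer $D\ge1$.*

For example, all ReLU networks of a fixed architecture with $S$ parameters and $L$ layers satisfy Assumption 2 with $D\lesssim SL\log S$ [Bartlett et al., 2019]. Neither their weights nor their outputs have to be truncated.

**Theorem 1.** *Let $\Sigma$ be a multiple of $I_d$, and let $\mathtt v>0$, $D\ge18$ and $n\ge D^2$. There is a finite class $\Psi$ satisfying Assumption 2, with $\rho_T^\psi\in\mathcal S(\mathtt v)$ for all $\psi\in\Psi$, such that every density estimator $\widetilde\rho$ satisfies*
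$$\max_{\psi\in\Psi}\mathbb E_\psi\mathsf H^2(\rho_T^\psi,\widetilde\rho)\gtrsim1\wedge\frac{D\log n+D\log(1+\Gamma)}n.$$
*Here $\mathbb E_\psi$ refers to $n$ independent draws from $\rho_T^\psi$.*

**Theorem 2.** *Grant Assumptions 1 and 2, and let $n\ge D$. There is an estimator $\widetilde\psi\in\Psi$, which uses the value of $\mathtt v$, such that for every $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*
$$\mathsf H^2(\rho_T^*,\rho_T^{\widetilde\psi})\lesssim\inf_{\psi\in\Psi}\mathsf H^2(\rho_T^*,\rho_T^\psi)+\frac{D\log(en/D)+D\log(1+\Gamma)+\log(1/\delta)}n.$$

The estimator does not depend on $\delta$, so its tail bound can be integrated. Hence, in the range of Theorem 1, the two results identify the worst-case minimax risk up to absolute constants.

For fixed $b$, $\mathtt v$ and $\|\Sigma^{-1}\|$, the additional term is of order $D\log d/n$ as $d\to\infty$, and of order $D\log(1/T)/n$ as $T\to0$. A dimension-free bound holds exactly when $bT\ge\frac14\log d-\mathcal O(1)$. Letting $\mathtt v\to\infty$ shows that pseudo-dimension alone gives no uniform guarantee at any finite horizon, even for $d=1$. On the other hand, when $\Gamma$ is polynomial in $n$, the rate is simply $D\log n/n$.

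Theorem 2 does not contain the result of Puchkin et al. [2025]. Its loss is weaker, its leading constant exceeds one, and it measures complexity differently. The change of loss cannot be avoided, since the worst-case KL risk under our assumptions is infinite (Remark A.2). We make no claim about computational efficiency.

The change of estimator cannot be avoided either.

**Theorem 3.** *Let $m=0$, $\Sigma=2bI_d$ and $\zeta=\exp(-de^{-4bT}/20000)$. For every $n<1/(4\zeta)$ there are bounded functions $g_0,g_1,g_2$ and a finite set $\Theta\subset[-2,2]$ containing $0$ with the following properties. The target $\rho_T^*=\rho_T^{g_0}$ belongs to $\mathcal S(\sqrt2)$ and is at most $2\gamma$. With probability at least $1-4n\zeta$, every minimizer (2) over $\Psi=\{g_0+tg_1+t^2g_2:t\in\Theta\}$ satisfies*
$$\mathsf{TV}(\rho_T^*,\rho_T^{\widehat\psi})\ge1-4n\zeta.$$

Here $\operatorname{Pdim}(\Psi)\le3$. For fixed $bT$ and fixed accuracy, Theorem 2 therefore needs only $\mathcal O(\log d)$ samples. There is no conflict with Puchkin et al. [2025], whose horizon condition excludes the range in which Theorem 3 is informative. We do not prove a matching upper bound for (2).

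## 5 Proof sketch

**Step 1: rigid cells.** If $e^f$ is a mixture of centered isotropic Gaussian densities, the bridge chooses a component according to $\|X\|^2$. When $\Gamma$ is large, this choice is almost deterministic. Shifting the log-weights of the components by a small power of $\Gamma$ then barely changes the terminal law.

**Step 2: hiding bits.** We put a biased coin in each cell and use the invisible shifts to encode all the biases. The shifts dominate the log-potentials and force their pseudo-dimension to be small. The data do not reveal the shifts, so the learner still has to estimate about $D\log\Gamma$ coins.

**Step 3: the converse.** We show that $\ell_f$ in (4) fluctuates by only $\mathcal O(1+\Gamma)$ when the terminal law is sub-Gaussian. This limits the size of invisible shifts. A pilot estimator locates the best log-potential within a band, and discretizing that band costs $D\log(n(1+\Gamma))$.

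**Step 4: misleading the likelihood.** A distant spike of the potential absorbs all trajectories that start in a half-space. We choose half-spaces that cover most of the Gaussian measure but miss the likely starting points of the observations. The spikes then barely affect (2).

## A Proof of Theorem 1

We work in the canonical form. A *label* is a pair $a=(c,e)$, where $c\in\{1,\dots,N\}$ is its *cell* and $e$ takes $K$ values. A function $F$ on the $Q=NK$ labels defines the law
$$\mathsf P_F(c,e)=\frac1N\cdot\frac{\exp F(c,e)}{\sum_{e'}\exp F(c,e')}.$$
Adding a function of $c$ to $F$ leaves this law unchanged. The next lemma, proved in Appendix A.1, realizes these laws by bridges.

**Lemma A.1.** *Let $B\ge1$ and $\eta\in(0,1/2)$. Suppose that $N=1$, or that*
$$\Gamma^{1/4}\ge C_0Q^5\eta^{-2}\big(B+\log(Q/\eta)\big)\tag{6}$$
*for a sufficiently large absolute constant $C_0$. Then there are a partition $(E_a)$ of $\mathbb R^d$, densities $u_a$ supported on $E_a$, and a function $f_0$ with the following property. Whenever $\|F\|_\infty\le B$, the function $f=f_0+\sum_aF(a)1_{E_a}$ has finite $\varphi_f$, and*
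$$p_f\in\mathcal S(\sigma),\qquad\mathsf{TV}(p_f,\bar p_F)\le\eta,\qquad\text{where }\bar p_F=\sum_a\mathsf P_F(a)u_a.$$

**Step 1: reduction to labels.** Hellinger distances and KL divergences between the $\bar p_F$ equal those between the $\mathsf P_F$. A family of functions $f$ has the same $\operatorname{Pdim}$ as the corresponding family of functions $F$. For any estimator $\widetilde p$, the triangle inequality and a coupling of the samples give
$$\mathbb E_{p_f}\mathsf H^2(p_f,\widetilde p)\ge\tfrac12\mathbb E_{\bar p_F}\mathsf H^2(\bar p_F,\widetilde p)-(n+1)\eta.$$
Take $\eta=c_0/n^2$ with a small absolute constant $c_0$. Both lower bounds below are at least of order $1/n$, so it suffices to prove them for the $\bar p_F$. Set $r=\lfloor D/18\rfloor$.

**Step 2: the term $D\log n/n$.** Take $N=1$ and $K=\lceil C_1n/\log n\rceil$ with $C_1$ large. For each set $S$ of $r$ labels, let $F_S=(\log2)1_S$. On any $18r$ label–threshold pairs, the functions $F_S+t$ produce at most
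$$(18r+1)\sum_{i\le r}\binom{18r}i\le(18r+1)\,49^r<2^{18r}$$
patterns. Hence $\operatorname{Pdim}\le D$.

Since $n\ge D^2$, we have $K/r\ge C_1n^{1/4}\ge4$. By Lemma 4.10 of Massart [2007], there are at least $(K/r)^{r/5}$ sets of size $r$ with pairwise symmetric differences of size at least $r/2$. We have $\mathsf P_{F_S}=(1+1_S)/(K+r)$. Any two of the selected laws are therefore at KL divergence at most $r/K$ and at squared Hellinger distance $\gtrsim r/K$.

For large $C_1$, the quantity $nr/K+\log2$ is at most half of $(r/5)\log(K/r)$. Fano's inequality gives a risk $\gtrsim r/K\asymp D\log n/n$.

This proves the theorem when $\Gamma\le(C_2n)^{80}$, for any absolute constant $C_2$. We now assume the opposite inequality, with $C_2$ large.

**Step 3: many coins of small pseudo-dimension.** Set
$$k=\Big\lfloor\frac nr\wedge\frac{\log_2\Gamma}{16}\Big\rfloor\ge1,\qquad N=rk\le n,\qquad\theta=\sqrt{N/n}\le1.$$
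Index the cells by $(\beta,i)$, with $1\le\beta\le r$ and $1\le i\le k$, and let $e=\pm1$. For $\omega\in\{\pm1\}^{r\times k}$, let $\tau_\beta(\omega)\in\{0,\dots,2^k-1\}$ be the integer encoded in binary by row $\beta$. Define
$$F_\omega(\beta,i,e)=5i\,\tau_\beta(\omega)+\theta e\,\omega_{\beta i}.$$

We claim that $\operatorname{Pdim}\le18r$. A shattered set of label–threshold pairs contains each label at most once. If it has more than $18r$ elements, then ten of them share both $\beta$ and $e$. Write them as $((\beta,i_j,e),r_j)$, with distinct $i_j$.

The ten numbers $F_\omega(\beta,i_j,e)-r_j$ depend only on $\tau=\tau_\beta(\omega)$. The difference of any two of them is strictly monotone in $\tau$: when $\tau$ increases by one, its linear part moves by at least $5$ in a fixed direction, and the rest moves by at most $4$. So the sign of each of the $45$ differences, taken in $\{-,0,+\}$, changes at most twice.

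Consequently, at most $91$ weak orderings of the ten numbers occur. Each yields at most $11$ patterns as the additive constant varies. Since $91\cdot11<2^{10}$, these ten pairs are not shattered, and the claim follows.

**Step 4: the term $D\log\Gamma/n$.** We have $\|F_\omega\|_\infty\le6\cdot4^k\le6\Gamma^{1/8}=:B$ and $Q\le2n$. Thus (6) follows from $\Gamma^{1/8}>(C_2n)^{10}$. The label laws are
$$\mathsf P_{F_\omega}(\beta,i,e)=\frac{1+e\,\omega_{\beta i}\tanh\theta}{2N}.$$
If $\omega$ and $\omega'$ differ in $j$ entries, their squared Hellinger distance is $(j/N)(1-1/\cosh\theta)\asymp j/n$. For $j=1$, the KL divergence between the laws of the whole sample is $2n\theta\tanh(\theta)/N\le2$.

By Assouad's lemma [Tsybakov, 2009, Theorem 2.12], every estimator of $\omega$ has worst-case expected Hamming error $\gtrsim N$. Apply this to the $\omega$ for which $\bar p_{F_\omega}$ is closest to $\widetilde p$. The risk of $\widetilde p$ is then $\gtrsim N/n\gtrsim1\wedge D\log\Gamma/n$. Together with Step 2, this proves the theorem. $\square$

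### A.1 Proof of Lemma A.1

**Step 1: construction.** Put $h=(\sigma\wedge\sigma^2)/(4Q^3)$ and $s_c=ch$. Let $V=\|X\|^2/2$ with $X\sim\gamma$, and choose $t_1<\dots<t_{N-1}$ with $\mathbb P(V\le t_c)=c/N$. Let $c(X)$ be the index of the resulting interval that contains $V$.

Number the labels from $0$ to $Q-1$. For small $\epsilon>0$, set
$$E_a=\{z:\lfloor|z_1|/\epsilon\rfloor\equiv a\pmod Q\}.$$
On $E_{(c,e)}$, let $\exp f_0$ be the density of $\mathcal N(0,s_cI_d)$ multiplied by $\exp(-h\sum_{j<c}t_j)$.

Completing the square shows that $\varphi_f$ is finite and that $\pi_f(\cdot\mid x)$ can be sampled in two stages. First draw a label $a=(c,e)$ with probability proportional to
$$\alpha_a(x)\exp\big(F(a)+L_c(\|x\|^2/2)\big),\tag{7}$$
where
$$\alpha_a(x)=Q\,\mathcal N(s_cx,s_cI_d)(E_a),\qquad L_c(t)=h\Big(ct-\sum_{j<c}t_j\Big).$$
Then draw $Z$ from $\mathcal N(s_cx,s_cI_d)$ conditioned on $E_a$.

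Under $\mathcal N(s_cx,s_cI_d)$, the density of $|z_1|$ is a function of variation $\lesssim h^{-1/2}$, uniformly in $x$. Hence $\alpha_a(x)\to1$ uniformly as $\epsilon\to0$. Fix $\epsilon$ so that $|\log\alpha_a(x)|\le\eta/6$ for all $a$ and $x$.

**Step 2: tails.** Since $\alpha_a\ge1/2$, integration over $x$ gives
$$p_f\le2Q\sum_c\mathcal N\big(0,(s_c+s_c^2)I_d\big).$$
The function $f$ is even, and so is $p_f$. Moreover, $2QN(s_N+s_N^2)\le\sigma^2$ by the choice of $h$. Thus (5) gives $p_f\in\mathcal S(\sigma)$.

**Step 3: the label law.** Consider an ideal scheme that takes $c=c(X)$, draws $e$ with probability proportional to $\exp F(c,e)$, and keeps the second stage. Its label has law $\mathsf P_F$. The conditional density $u_a$ of $Z$ given the label does not depend on $F$. So the ideal scheme produces $\bar p_F$, and it remains to compare the first stages.

Removing $\alpha_a$ from (7) costs at most $\eta/3$ in total variation. This finishes the case $N=1$.

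For $N>1$, put $\Delta=(2B+\log(3Q/\eta))/h$ and note that $L_{c+1}(t)-L_c(t)=h(t-t_c)$. If $V$ is at distance at least $\Delta$ from every $t_j$, the cells other than $c(X)$ have total probability at most $Q\exp(2B-h\Delta)=\eta/3$.

The density of $V$ is $\lesssim d^{-1/2}$ for $d\ge2$, and $\lesssim t^{-1/2}$ for $d=1$. In both cases,
$$\mathbb P\big(\min_j|V-t_j|<\Delta\big)\lesssim N(\Delta/\sqrt d)^{1/2}.$$
Condition (6) implies $\Gamma\ge1$, so $(\sigma\wedge\sigma^2)\sqrt d\ge\Gamma^{1/4}$ and $h\sqrt d\ge\Gamma^{1/4}/(4Q^3)$. By (6) again, the last probability is at most $\eta/3$. $\square$

**Remark A.2.** No KL bound is possible under Assumptions 1 and 2 when $D\ge18$ and $n\ge2$. Take one cell with labels $0,\dots,K$. For $1\le j\le K$, let $F_j(0)=\log(n-1)$, $F_j(j)=0$, and $F_j=-B$ elsewhere. The count in Step 2 of the proof of Theorem 1 gives $\operatorname{Pdim}\le18$.

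For large $B$ and small $\eta$, the $j$-th target is arbitrarily close in total variation to $(1-1/n)u_0+u_j/n$, whose $n$-fold product dominates $u_0^{\otimes n}/4$. Any estimate gives mass at most $2/K$ to at least half of the sets $E_j$. So for some $j$, with probability at least $1/10$, the KL loss is at least $\log(K/2)/(2n)-\log2$. This is unbounded in $K$.

## B Proof of Theorem 2

We use two properties of terminal densities, both proved in Appendix C. In these lemmas, $f_1$ and $f_2$ are real-valued and have finite $\varphi_{f_i}$.

**Lemma B.1.** *Suppose that $\mathsf H^2(p_{f_i},\mu_i)\le\eta$ for some $\mu_1,\mu_2\in\mathcal S(\sigma)$. Let $\varepsilon\in(0,1]$ and $B=3(1+\Gamma)/\varepsilon$. Then there is $c\in\mathbb R$ such that*
$$P_{f_1}(f_1-f_2<c-B)+P_{f_2}(f_1-f_2>c+B)\lesssim\eta+\varepsilon.$$

**Lemma B.2.** *For $c\in\mathbb R$, $\varepsilon>0$ and $E=\{|f_1-f_2-c|>\varepsilon\}$,*
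$$\mathsf{TV}(p_{f_1},p_{f_2})\le P_{f_1}(E)+P_{f_2}(E)+2\varepsilon.$$

We also use two standard facts about a sample of size $n$ from a law $P^*$ with density $p^*$ and empirical measure $P_n$.

* **Relative VC inequalities** [Boucheron et al., 2005, Theorem 5.1]. Suppose a class of sets has at most $s$ traces on any $2n$ points. With probability at least $1-\delta$, all its members satisfy $(\sqrt{P^*(E)}-\sqrt{P_n(E)})^2\lesssim\log(2s/\delta)/n$.
* **Selection from a list** [Baraud and Birgé, 2018]. The $\rho$-estimator over a finite list $\mathcal L$ of densities returns $\widetilde p\in\mathcal L$. With probability at least $1-\delta$, it satisfies $\mathsf H^2(p^*,\widetilde p)\lesssim\min_{p\in\mathcal L}\mathsf H^2(p^*,p)+\log(2|\mathcal L|/\delta)/n$.

The theorem is trivial for $n<2D$. After splitting the data and changing constants, we may assume that there are two independent samples of size $n\ge D$. Pass to the canonical form, so that $p^*\in\mathcal S(\sigma)$, and let $Z_1,\dots,Z_n$ be the first sample.

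Let $\mathcal F$ be a countable subclass whose terminal densities are Hellinger-dense in those of the whole class. It exists because $L_1(\mathbb R^d)$ is separable. Fix $f^\circ\in\mathcal F$ minimizing $\mathsf H^2(p^*,p_f)$ up to $1/n$, and set
$$\varepsilon=\frac Dn,\qquad B=\frac{3(1+\Gamma)}\varepsilon,\qquad u=\mathsf H^2(p^*,p_{f^\circ})+\frac{D\log(en/D)+\log(1/\delta)}n.$$

**Step 1: a criterion.** For $f\in\mathcal F$, let $\mathcal E_f$ consist of the sets $\{f'-f\in I\}$, where $f'\in\mathcal F$ and $I$ is an interval or its complement. Define
$$\mathcal R(f)=\inf_{\mu\in\mathcal S(\sigma)}\mathsf H^2(p_f,\mu)+\sup_{E\in\mathcal E_f}\big(\sqrt{P_f(E)}-\sqrt{P_n(E)}\big)^2.$$
The supremum is measurable, because it can be restricted to intervals with rational endpoints.

By Sauer's lemma, $\mathcal E_{f^\circ}$ has at most $2(2en/D)^{2D}$ traces on $2n$ points. From now on, we work on the event of probability at least $1-\delta$ on which the relative VC inequalities hold for this class. Since
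$$\big(\sqrt{P_{f^\circ}(E)}-\sqrt{P^*(E)}\big)^2\le2\mathsf H^2(p^*,p_{f^\circ}),$$
we obtain $\mathcal R(f^\circ)\lesssim u$.

Call $f$ *good* if $\mathcal R(f)\le\mathcal R(f^\circ)+1/n$. A set $E=\{f-f^\circ\in I\}$ belongs to both $\mathcal E_f$ and $\mathcal E_{f^\circ}$. Therefore, for good $f$,
$$\max\{P_f(E),P_{f^\circ}(E),P_n(E)\}\lesssim u+\min\{P_f(E),P_{f^\circ}(E),P_n(E)\}.\tag{8}$$

**Step 2: a pilot estimate.** Let $f^\dagger$ minimize $\mathcal R$ up to $1/n$. It is good, so Lemma B.1 applies to $f^\dagger$ and $f^\circ$ with $\eta\lesssim u$. Applying (8) to each of the two sets in that lemma gives a number $c$ with
$$P_n(|f^\circ+c-f^\dagger|>B)\lesssim u.\tag{9}$$

**Step 3: a short list.** To $(f,t)\in\mathcal F\times\mathbb R$, assign the pattern of indicators
$$1\{f(Z_i)+t>f^\dagger(Z_i)+j\varepsilon\},\qquad1\le i\le n,\quad j\in\mathbb Z,\quad|j|\le B/\varepsilon+1.$$
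For each pattern that occurs, consider all $f$ that produce it for some $t$, and choose one that minimizes $\mathcal R$ among them up to $1/n$. The chosen functions form a list $\mathcal L$. Sauer's lemma gives
$$\log|\mathcal L|\le D\log\frac{en(2B/\varepsilon+3)}D\lesssim D\log\frac{en}D+D\log(1+\Gamma).$$

Let $f^\sharp$ be the function chosen for the pattern of $(f^\circ,c)$, and let $t$ be a corresponding shift. Then $f^\sharp$ is good. At every sample point where $|f^\circ+c-f^\dagger|\le B$, equality of the patterns gives $|f^\sharp+t-f^\circ-c|\le\varepsilon$.

By (9), the set $E=\{|f^\sharp+t-f^\circ-c|>\varepsilon\}$ has $P_n(E)\lesssim u$. By (8), the same bound holds for $P_{f^\sharp}(E)$ and $P_{f^\circ}(E)$. Lemma B.2 yields $\mathsf{TV}(p_{f^\sharp},p_{f^\circ})\lesssim u$, and hence $\mathsf H^2(p^*,p_{f^\sharp})\lesssim u$.

**Step 4: final bound.** Select from $\{p_f:f\in\mathcal L\}$ using the second sample. The selection inequality, applied conditionally on the first sample, completes the proof. $\square$

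## C Properties of terminal densities

The following estimate is the source of the quantity $\Gamma$ in the upper bound.

**Lemma C.1.** *Let $\bar\mu\in\mathcal S(\sigma)$. Let $f$ take values in $[-\infty,\infty)$, with $\varphi_f$ finite and $p_f\le8\bar\mu$. Then, for every probability density $\mu\le8\bar\mu$,*
$$\int|\ell_f(z)-\ell_f(0)|\,\mu(z)\,dz\lesssim1+\Gamma.$$

### C.1 Proof of Lemma C.1

Drop the subscript $f$ and let $(X,Z)\sim\pi$. Note that $\mathbb E\|Z\|^2\le8d\sigma^2$ and $\sigma^2\le1+\Gamma$.

**Step 1: derivatives.** The function $\varphi$ is smooth and convex, with
$$\nabla\varphi(X)=\mathbb E[Z\mid X],\qquad\nabla^2\varphi(X)=\operatorname{Cov}(Z\mid X).$$
It is $\gamma$-integrable, since it lies between an affine function and $\varphi(0)+\langle x,\nabla\varphi(x)\rangle$.

The conditional density of $X$ given $Z=z$ is $e^{\ell(z)-\varphi(x)}\gamma(x-z)$. Hence
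$$\nabla\ell(z)=z-\mathbb E[X\mid Z=z],\qquad\nabla^2\ell(z)=I_d-\operatorname{Cov}(X\mid Z=z)\preceq I_d.$$
By Prékopa's theorem, a convolution of log-concave functions is log-concave. So $\ell$ is convex. In particular, it has at most quadratic growth.

**Step 2: a fourth-order quantity.** Put $J=\mathbb E\|\mathbb E[Z\mid X]\|^2$. Both $\nabla\varphi$ and $\nabla^2\varphi$ are integrable, so Gaussian integration by parts gives
$$\mathbb E\langle X,Z\rangle=\mathbb E\operatorname{Tr}\nabla^2\varphi(X)=\mathbb E\|Z\|^2-J.$$
Consequently,
$$\mathbb E\langle\nabla\ell(Z),Z\rangle=J.\tag{10}$$

Let $\chi(z)=\|z\|^2/2-\ell(z)$. The density of $\pi$ with respect to $\gamma\otimes p$ is $e^{\langle x,z\rangle-\varphi(x)-\chi(z)}$. Jensen's inequality under $\gamma\otimes p$ gives $\mathbb E\varphi(X)+\mathbb E\chi(Z)\ge0$. Therefore
$$\mathsf{KL}(\pi,\gamma\otimes p)\le\mathbb E\langle X,Z\rangle\le8d\sigma^2.$$

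For any law $\nu$ and any vector $w$, the entropy inequality gives $\langle w,\mathbb E_\nu Z\rangle\le\mathsf{KL}(\nu,\bar\mu)+\sigma^2\|w\|^2/2$. Thus $\|\mathbb E_\nu Z\|^2\le2\sigma^2\mathsf{KL}(\nu,\bar\mu)$. Apply this to $\nu=\pi(\cdot\mid X)$ and average:
$$J\le2\sigma^2\big(\mathsf{KL}(\pi,\gamma\otimes p)+\mathsf{KL}(p,\bar\mu)\big)\le16\Gamma+2\sigma^2\log8\lesssim1+\Gamma.\tag{11}$$

**Step 3: value and gradient at zero.** We have
$$\ell(0)\le\mathbb E\varphi(X)\le\mathbb E\ell(Z)\le\ell(0)+J.\tag{12}$$
The first inequality is Jensen's. The second holds because the difference equals $\mathbb E\,\mathsf{KL}(\pi(\cdot\mid Z),\mathcal N(Z,I_d))$. The third follows from convexity and (10).

Let $g=\nabla\ell(0)$ and $\bar z=\mathbb EZ=\mathbb E\nabla\ell(Z)$. The bounds $0\preceq\nabla^2\ell\preceq I_d$ imply $\|\nabla\ell(z)-g\|^2\le\langle\nabla\ell(z)-g,z\rangle$. Averaging gives $\|\bar z-g\|^2\le J-\langle g,\bar z\rangle$, and so $\|g\|^2\le2J$.

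**Step 4: passing to $\mu$.** Two laws with finite second moments admit a coupling whose density with respect to their product is $e^{\langle x,z\rangle-\varphi'(x)-\chi'(z)}$, with real-valued $\varphi'$ and $\chi'$ [Nutz, 2021, Theorem 4.2, for the quadratic cost]. For $\gamma$ and $\mu$, this coupling is $\pi_{f'}$ with $f'=\log\mu-\chi'$. The convex function $\varphi_{f'}$ is finite almost everywhere, and hence everywhere. So Steps 1–3 apply to $f'$, with some $J'\lesssim1+\Gamma$.

The Gibbs variational inequality gives
$$\ell(z)\le\int\varphi(x)\,\pi_{f'}(dx\mid z)+\mathsf{KL}\big(\pi_{f'}(\cdot\mid z),\mathcal N(z,I_d)\big).$$
Integrate against $\mu$. The first term becomes $\int\varphi\gamma\le\ell(0)+J$. The second is at most $J'$, by (12) for $f'$. Thus $\int(\ell-\ell(0))\mu\le J+J'$.

Finally, $\ell(z)-\ell(0)\ge\langle g,z\rangle$ and $\int|\langle g,z\rangle|\mu\le\sqrt8\,\sigma\|g\|$. Hence
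$$\int|\ell-\ell(0)|\,\mu\le J+J'+8\sigma\sqrt J\lesssim1+\Gamma.\qquad\square$$

### C.2 Proof of Lemma B.1

The densities $p_{f_i}$ need not be sub-Gaussian. We first lower the potentials until Lemma C.1 applies. Put $\bar\mu=(\mu_1+\mu_2)/2\in\mathcal S(\sigma)$ and $\nu=8\bar\mu$.

**Step 1: truncation.** Fix $i$, and write $f=f_i$ and $p=p_f$. Starting from $w_0=1$, define
$$S_k=\exp(\ell_f-\ell_{f+\log w_k}),\qquad w_{k+1}=1\wedge\frac\nu{pS_k}.$$
These are well defined, because $w_k>0$ wherever $\nu>0$. By (4), $p_{f+\log w_k}=pw_kS_k$.

Lowering a potential lowers both $\varphi$ and $\ell$. By induction, $w_k$ decreases to some $w$, while $S_k$ increases from $S_0=1$.

On $\{w_k<1\}$ we have $pw_kS_k\ge pw_kS_{k-1}=\nu$, so this set has $\nu$-mass at most one. The same holds for the increasing union $\{w<1\}$. Since $\nu$ has total mass eight, $w=1$ on a set of positive measure.

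Therefore $\bar f=f+\log w$ has finite $\varphi_{\bar f}$ and $\ell_{\bar f}$. Dominated convergence for $\varphi$ and monotone convergence for $e^{-\ell}$ give $S_k\uparrow S=\exp(\ell_f-\ell_{\bar f})$. We conclude that
$$\bar p:=p_{\bar f}=pwS=(pS)\wedge\nu,\qquad p\wedge\nu\le\bar p\le\nu.\tag{13}$$

**Step 2: little mass is affected.** On $\{p>2\mu_i\}$ we have $p\lesssim(\sqrt p-\sqrt{\mu_i})^2$. Since $\nu\ge4\mu_i$, it follows that $P_f(p>\nu/2)\lesssim\eta$. In particular,
$$\int(\bar p-p\wedge\nu)=\int(p-\nu)_+\lesssim\eta.$$
By (13), this gives $\mathsf{TV}(p,\bar p)\lesssim\eta$.

On $\{w<1\}$ we have $\bar p=\nu$. At points of this set where $p\le\nu/2$, we have $\nu\le2(\bar p-p\wedge\nu)$. At its other points, $\nu<2p$. Integrating both inequalities yields $\nu(\{w<1\})\lesssim\eta$.

**Step 3: comparison.** Let $w_i$, $\bar p_i$ and $\bar\ell_i=\ell_{\bar f_i}$ be the objects constructed from $f_i$. Define
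$$U=\bigcap_{i=1}^2\Big\{w_i=1,\ |\bar\ell_i-\bar\ell_i(0)|\le\frac{1+\Gamma}\varepsilon\Big\}.$$
Apply Lemma C.1 to $\bar f_i$ with $\mu=\bar p_j$, for $i,j\in\{1,2\}$. Markov's inequality and Step 2 give $P_{f_j}(U^c)\lesssim\eta+\varepsilon$.

Let $c=\bar\ell_1(0)-\bar\ell_2(0)$. On $U$, we have $p_{f_i}\le\bar p_i$, and (4) gives
$$\big|\log(\bar p_1/\bar p_2)-(f_1-f_2-c)\big|\le2(1+\Gamma)/\varepsilon.$$
Hence, on $U\cap\{f_1-f_2<c-B\}$,
$$p_{f_1}\le\bar p_1\le e^{-1/\varepsilon}\bar p_2\le\varepsilon\bar p_2.$$
This set therefore has $P_{f_1}$-mass at most $\varepsilon$. The second term in the lemma is bounded symmetrically. $\square$

### C.3 Proof of Lemma B.2

If $E^c$ is a null set, there is nothing to prove. Otherwise, fix $x$ and condition each $\pi_{f_i}(\cdot\mid x)$ on $E^c$. This changes it by $\pi_{f_i}(E\mid x)$ in total variation. The two conditioned densities have ratio between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$, so they are at total variation distance at most $2\varepsilon$. Apply the triangle inequality and integrate over $x\sim\gamma$. $\square$

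## D Proof of Theorem 3

Put $\kappa=e^{-bT}$ and $a=\kappa/(1-\kappa^2)$. Then $\mathsf q(\cdot\mid x)=\mathcal N(\kappa x,(1-\kappa^2)I_d)$, the density $\gamma$ is stationary, and $A=aI_d$. Set
$$s=\kappa^2\sqrt d/50,\qquad r=\sqrt d-2s.$$
We have $\zeta^4=e^{-s^2/2}$, and $\zeta<1/4$ implies $s>3$.

Let $\xi\sim\gamma$ and let $u$ be a unit vector. We use three standard bounds:

* A $1$-Lipschitz function of $\xi$ exceeds its mean by more than $s$ with probability at most $\zeta^4$.
* $\mathbb P(\|\xi\|<\sqrt d-s)\le\zeta^4$, since $s\le\sqrt d/2$.
* $\mathbb P(\langle\xi/\|\xi\|,u\rangle>\kappa/8)\le e^{-d\kappa^2/128}\le\zeta^4$.

**Step 1: polyhedra of small measure.** Fix a finite $d^{-1/2}$-net $\mathcal U$ of the unit sphere, and note that $d^{-1/2}\le\kappa/8$. Given nonzero $y_1,\dots,y_n$, put $u_i=y_i/\|y_i\|$ and
$$\mathcal W=\{w\in\mathcal U:\max_i\langle w,u_i\rangle\le\kappa/4\},\qquad\mathcal B=\{x:\langle x,w\rangle<r\text{ for all }w\in\mathcal W\}.$$
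With probability at least $1-(n+1)\zeta^4$, we have $\|\xi\|\ge\sqrt d-s$ and $\max_i\langle\xi/\|\xi\|,u_i\rangle\le\kappa/8$. The net point $w$ closest to $\xi/\|\xi\|$ then lies in $\mathcal W$ and satisfies $\langle\xi,w\rangle\ge\sqrt d-s-1>r$. Hence
$$\gamma(\mathcal B)\le2n\zeta^4.\tag{14}$$

**Step 2: they contain the likely starting points.** Suppose that $|\|y_i\|-\sqrt d|\le s$ and $|\mu|\le2\zeta$. With $\mathbf e_1$ the first basis vector, let
$$X=\kappa(y_i-\mu\mathbf e_1)+\sqrt{1-\kappa^2}\,\xi.$$
Then $\mathbb E\|X\|^2\le(\sqrt d+2s)^2$. With probability at least $1-2\zeta^4$,
$$\|X\|\le\sqrt d+3s,\qquad\langle X,u_i\rangle\ge\kappa\sqrt d-3s.$$
On this event, $\langle X/\|X\|,u_i\rangle\ge3\kappa/4$. Every $w\in\mathcal W$ is therefore at distance at least $\kappa/2$ from $X/\|X\|$, and
$$\langle X,w\rangle\le(\sqrt d+3s)(1-\kappa^2/8)\le\sqrt d+3s-\tfrac{25}4s<r.$$
Thus
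$$\mathbb P(X\in\mathcal B)\ge1-2\zeta^4.\tag{15}$$

**Step 3: the class.** Only finitely many pairs $(\mathcal W,\mathcal B)$ arise in Step 1. List each of them twice, as $(\mathcal W_j,\mathcal B_j)$. Assign distinct numbers $t_j$ so that one copy gets a value in $[1,2]$ and the other a value in $[-2,-1]$. Let $\Theta$ consist of $0$ and all the $t_j$, and put $\mu_j=\zeta t_j$.

Let $R$ be large. For $w\in\mathcal W_j$, choose a set $E_{j,w}$ of positive measure in the unit ball around $Rw/a$. We require all these sets and their reflections $-E_{j,w}$ to be pairwise disjoint. We also take them so small that their union has $\mathsf q(\cdot\mid x)$-mass at most $1/R$ for every $x$. Define $\lambda_{j,w}$ by
$$e^{\lambda_{j,w}}\int_{E_{j,w}}\mathsf q(y\mid0)\,dy=e^{-Rr},$$
and set
$$\psi_t(y)=\begin{cases}\zeta t\langle y,\mathbf e_1\rangle/(1-\kappa^2),&\|y\|\le\sqrt R,\\ \lambda_{j,w}-K(t-t_j)^2,&y\in E_{j,w},\\ \lambda_{j,w}-Kt_j^2,&y\in-E_{j,w},\\ 0,&\text{otherwise}.\end{cases}$$
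Here $K$ is so large that $\lambda_{j,w}\le K(t-t_j)^2$ for all $j$, $w$ and $t\in\Theta\setminus\{t_j\}$. We have $\psi_t=g_0+tg_1+t^2g_2$ with bounded $g_0,g_1,g_2$.

**Step 4: the limit $R\to\infty$.** The function $\psi_0$ is even and nonpositive, and $1-1/R\le h_{\psi_0}\le1$. Hence $\rho_T^*\le\gamma/(1-1/R)\le2\gamma$, and (5) gives $\rho_T^*\in\mathcal S(\sqrt2)$. Moreover, $\rho_T^*\to\gamma$ pointwise and in total variation.

For $t=t_j$, consider the normalizer
$$\mathcal Z_R(x)=\int e^{a\langle x,y\rangle+\psi_{t_j}(y)}\mathsf q(y\mid0)\,dy.$$
The contribution of the central ball converges to the normalizer of the untruncated linear log-potential. The contribution of $E_{j,w}$ lies between $\exp(R(\langle x,w\rangle-r)\pm a\|x\|)$. The remaining contribution tends to zero, because $\psi_{t_j}\le0$ there.

So $\mathcal Z_R$ tends to the linear normalizer on $\mathcal B_j$, and to infinity outside the closure of $\mathcal B_j$. Also, $e^{-a\|x\|}/\mathcal Z_R(x)$ is bounded uniformly in $x$ and $R$, as one sees by integrating over the unit ball.

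The untruncated linear log-potential has transition law $\mathcal N(\kappa x+\mu_j\mathbf e_1,(1-\kappa^2)I_d)$. Dominated convergence therefore gives, for every $y$,
$$\rho_T^{\psi_{t_j}}(y)\to\varrho_j(y):=\gamma(y-\mu_j\mathbf e_1)\,\mathbb P\big(\kappa(y-\mu_j\mathbf e_1)+\sqrt{1-\kappa^2}\,\xi\in\mathcal B_j\big).$$
The integral of $\varrho_j$ is $\gamma(\mathcal B_j)$. By (14) and domination by $2\gamma$,
$$\lim_{R\to\infty}\int\rho_T^*\wedge\rho_T^{\psi_{t_j}}\le2n\zeta^4.$$
For large $R$, every candidate other than $\psi_0$ is thus at total variation distance at least $1-4n\zeta$ from the target.

**Step 5: the true potential loses.** First let $Y_1,\dots,Y_n\sim\gamma$, and put $S=\sum_i\langle Y_i,\mathbf e_1\rangle$. Consider the event that $|S|\ge3n\zeta$ and $|\|Y_i\|-\sqrt d|\le s$ for all $i$. Its complement has probability at most
$$3\zeta\sqrt{2n/\pi}+2n\zeta^4<3n\zeta.$$
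On this event, choose $j$ so that $\mathcal W_j$ is the set associated with the sample in Step 1 and $t_j$ has the sign of $S$. By (15),
$$\sum_{i=1}^n\log\frac{\varrho_j(Y_i)}{\gamma(Y_i)}\ge\mu_jS-\frac{n\mu_j^2}2+n\log(1-2\zeta^4)\ge n\zeta^2-4n\zeta^4>0.$$

Now use the pointwise limits from Step 4, Fatou's lemma, and $\mathsf{TV}(\rho_T^*,\gamma)\to0$. For large $R$, with probability at least $1-4n\zeta$ under $\rho_T^*$, some $\psi_{t_j}$ has strictly larger likelihood than $\psi_0$. On that event no minimizer of (2) equals $\psi_0$, and Step 4 completes the proof. $\square$
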